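\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ool}[1]{\overline{\overline{#1}}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{An integral test for the subexponential asymptotics of
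M/G/1-type Markov chains in an i.i.d.\ random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the subexponential tail formula for M/G/1-type Markov
chains survives random level dependence. The block rows of the transition
matrix are drawn independently from a common law and then frozen. We assume
positive recurrence, uniform ellipticity and a uniform tail bound. We also
assume that the integrated tails of the level increments are asymptotically
proportional to a convex subexponential tail, whose hazard rate is denoted
by $q$. Let $\kappa$ be the critical moment exponent of the mean time spent
in one level during a descent from infinity. The formula, with a homogenized
drift and phase distribution, holds in probability if and only if
$\kappa>1$. For finite $\kappa$, it holds in almost every environment if and
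only if $\sum_k q(k)^{\kappa}<\infty$. For Weibull tails this means that the
shape parameter is less than $1-1/\kappa$. If the integrated tail is
regularly varying with index $-\alpha$ and $1/(1+\alpha)<\kappa\le1$, the
decay exponent of the stationary tail is $\alpha+1-1/\kappa$. We apply the
results to state-dependent M${}^X$/M/1 and MAP/GI/1 queues. In the former,
with Weibull-tailed batches and non-degenerate service rates bounded away
from zero and infinity, the formula holds almost surely at low loads and
fails almost surely at all loads sufficiently close to one from below.
\end{abstract}

\section{Introduction}

We investigate the tail of the stationary distribution of an M/G/1-type
Markov chain whose transition blocks vary from level to level at random.
Such chains describe queues whose service mechanism depends on the queue
length in an irregular way. The randomness is attached to the levels and
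does not evolve in time. Thus every realization of the blocks has its own
stationary distribution.

Subexponential asymptotics are well understood when the blocks do not depend
on the level. \citet{AM99} treat subexponential level increments, and
\citet{Ta04} places the subexponentiality on their integrated tail.
\citet{KMT13} deal with GI/G/1-type chains. \citet{Ma13a} shows that
conditions on the integrated tails alone suffice. His proof rests on the
observation that the monotonicity of the increment tails averages out the
periodic oscillation of the descending renewal matrices. There are also
results for chains that become homogeneous at high levels
\citep{BK02,Ma13b} and for random walks modulated in time \citep{FKZ07}. In
all these settings, one big jump is followed by a descent at constant speed.

This leads us to ask whether the descent can still be averaged when its
oscillation is random and never dies out. We know of no earlier result on
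this question for general subexponential tails. Our main result,
Theorem~\ref{thm-main}, answers it for positive recurrent chains with
i.i.d., uniformly elliptic block rows. The tail hypothesis is that of
\citet{Ma13a}, supplemented by a bound that is uniform in the environment.
The answer depends on the environment through one exponent $\kappa$, and on
the integrated tail through its hazard rate $q$. The classical formula holds
in probability exactly when $\kappa>1$. If $\kappa$ is finite, it holds
almost surely exactly when
\[
\sum_{k=1}^{\infty}q(k)^{\kappa}<\infty .
\]
Neither smoothness nor monotonicity of $q$ is needed. When the series
diverges, the stationary tail exceeds every multiple of the integrated tail
infinitely often. For regularly varying integrated tails with index $-\alpha$ and
$1/(1+\alpha)<\kappa<1$, Theorem~\ref{thm-index} shows that even the decay
exponent changes. For $\kappa=\infty$ we obtain only a sufficient condition
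for almost sure convergence, and we do not treat unbounded downward jumps.

Several of our tools come from the theory of disordered systems. The
exponent $\kappa$ is the analogue of that of \citet{KKS75} for
nearest-neighbor random walks in a random environment; see also
\citet{So75}. The loss of memory of the phase during a descent is in the
spirit of \citet{BG00}. Our simplest example is equivalent to the disordered
pinning model. For that model, with regularly varying tails, \citet{Mo12}
proves that the partition functions are summable inside the delocalized
phase, and \citet{AZ14} prove a single-big-jump description in probability.
We borrow a decomposition of \citet{DGLT09} in Lemma~\ref{lem-moment}. In
Lemma~\ref{lem-trap} we follow the stopping-time strategy that \citet{JL24}
use for directed polymers.

Section~\ref{sec-pre} sets up the model. Section~\ref{sec-main} states and
proves the main result. Sections~\ref{sec-app1} and \ref{sec-app2} contain
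the queueing applications, and Appendix~\ref{sec-proofs} contains the proofs
of four lemmas.

\section{Preliminaries}\label{sec-pre}

\subsection{Basic definitions and notation}

We write $\bbZ_+=\{0,1,\dots\}$, $\bbN=\{1,2,\dots\}$ and
$\bbM=\{1,\dots,M\}$. The symbol $\vc{e}$ stands for a column of ones. For a
matrix or vector, $\|\cdot\|$ is the sum of the absolute values of the
entries. For a random variable $X$ and $s>0$, we put
$\|X\|_s=(\EE|X|^s)^{1/s}$. For a matrix sequence, we put
$\ol{\vc{A}}(k)=\sum_{j>k}\vc{A}(j)$ and
$\ool{\vc{A}}(k)=\sum_{j>k}\ol{\vc{A}}(j)$, so that
$\ool{\vc{A}}(k-1)=\sum_{j>k}(j-k)\vc{A}(j)$.

The letter $C$ denotes a deterministic constant in $(0,\infty)$. It may
change from line to line and may depend on parameters that have been fixed.
We write $f\asymp g$ if $C^{-1}g\le f\le Cg$, and $f\sim g$ if $f/g\to1$.

\subsection{Stationary distribution in a random environment}

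The {\it environment} is an i.i.d.\ sequence
$\omega=(\omega_l)_{l\in\bbZ}$. Each $\omega_l=\{\vc{A}_l(k);k\ge-1\}$
consists of nonnegative $M\times M$ matrices whose sum is stochastic. Let
$\calF_n=\sigma(\omega_l;l\le n)$. The terms ``almost surely'' (a.s.) and
``in probability'' refer to the law of $\omega$.

Given $\omega$, the {\it free chain} on $\bbZ\times\bbM$ moves from $(l,i)$
to $(l+k,j)$ with probability $[\vc{A}_l(k)]_{i,j}$. Our object is the chain
on $\bbZ_+\times\bbM$ with stochastic transition matrix
\[
\vc{T}=\begin{pmatrix}
\vc{B}(0)&\vc{B}(1)&\vc{B}(2)&\vc{B}(3)&\cdots\\
\vc{A}_1(-1)&\vc{A}_1(0)&\vc{A}_1(1)&\vc{A}_1(2)&\cdots\\
\vc{O}&\vc{A}_2(-1)&\vc{A}_2(0)&\vc{A}_2(1)&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix},
\]
where the boundary blocks $\vc{B}(k)$ may depend measurably on $\omega$.

\begin{assumpt}\label{as-basic}
There are deterministic $\delta\in(0,1)$ and $n_0\in\bbN$, and a
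deterministic nonincreasing summable sequence $\{K(k);k\in\bbN\}$, for which
the following hold a.s.
\begin{enumerate}
\item[(i)] $\vc{T}$ is irreducible and positive recurrent.
\item[(ii)] (Uniform ellipticity.) We have $\|\vc{A}_0(-1)\|\ge\delta$. For
all $i,j\in\bbM$, with probability at least $\delta$, the free chain started
at $(0,i)$ visits $(0,j)$ within $n_0$ steps without leaving levels
$0,\dots,n_0$. A visit at time zero counts.
\item[(iii)] $\|\ol{\vc{A}}_0(k-1)\|\le K(k)$ and
$\|\ol{\vc{B}}(k-1)\|\le K(k)$ for all $k\in\bbN$.
\end{enumerate}
\end{assumpt}

Let $(\vc{x}(0),\vc{x}(1),\dots)$ be the stationary probability vector of
$\vc{T}$, partitioned by levels. By (i) and the stationarity of $\omega$, in
almost every environment the free chain is certain to reach every level
below its starting point. We discard the null set of environments in which
this property, or a shifted version of (ii) or (iii), fails.

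For $c\ge b$, let $[\vc{N}_{c,b}]_{i,j}$ be the mean number of visits to
$(b,j)$ before the first visit to level $b-1$, for the free chain started at
$(c,i)$. This matrix depends only on $(\omega_l)_{l\ge b}$.

\begin{lem}\label{lem-local}
Under Assumption~\ref{as-basic}, there is a deterministic $\theta\in(0,1)$
with the following properties, uniformly in $c\ge b$.
\begin{enumerate}
\item[(i)] All entries of $\vc{N}_{c,b}$ lie in $[\delta,C]$.
\item[(ii)] If two environments agree on levels $b,\dots,b+n-1$, where
$n\in\bbZ_+$, then their matrices $\vc{N}_{c,b}$ differ by at most
$C\theta^n$.
\item[(iii)] There is a row vector $\vc{\psi}_b$ such that
$\|\vc{N}_{c,b}-\vc{e}\vc{\psi}_b\|\le C\theta^{c-b}$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{pf-local}. Put $\vc{Z}_{a,a}=\vc{I}$ and, for
$a<b$,
\begin{equation}\label{def-RZ}
\vc{R}_{a,b}=\sum_{c\ge b}\vc{A}_a(c-a)\vc{N}_{c,b},\qquad
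\vc{Z}_{a,b}=\sum_{m\ge1}\ \sum_{a=t_0<\dots<t_m=b}
\vc{R}_{t_0,t_1}\cdots\vc{R}_{t_{m-1},t_m}.
\end{equation}
By a last-exit decomposition, $\vc{Z}_{a,b}$ counts the mean visits to level
$b$, starting from level $a$, before a return to a level at most $a$. Let
$[\vc{\Theta}_{c,k}]_{i,j}$, $c>k$, be the mean time spent in phase $j$
before level $k$ is reached from $(c,i)$. Cutting the descent at the first
visits to levels $c-1,\dots,k+1$ gives
\begin{equation}\label{eq-Theta}
\vc{\Theta}_{c,k}=\sum_{b=k+1}^c\vc{N}_{c,b}\vc{U}_b,
\qquad \vc{U}_b=\sum_{n\ge b}\vc{Z}_{b,n}.
\end{equation}
The stationary mass of a set of levels equals the flow into it multiplied by
the mean occupation time before leaving it. Hence
\begin{align}
\vc{x}(n)&=\sum_{a=0}^{n-1}\vc{x}(a)\vc{R}_{a,n},\qquad n\in\bbN,
\label{eq-x}\\
\ol{\vc{x}}(k)&=\sum_{a=0}^k\sum_{c>k}\vc{x}(a)\vc{A}_a(c-a)\vc{\Theta}_{c,k}
=\sum_{a=0}^k\sum_{b>k}\vc{x}(a)\vc{R}_{a,b}\vc{U}_b .\label{eq-xbar}
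\end{align}
The first identity is the level-dependent form of the recursion of
\citet{Ra88}. Here and below, {\it a factor with index $a=0$ that follows
$\vc{x}(0)$ is formed from $\vc{B}$ in place of $\vc{A}_0$.}

Now let the starting level of the free chain tend to infinity. By
Lemma~\ref{lem-local}, the mean total numbers of visits to the states of
level $0$ converge to the entries of
\[
\vc{v}=\sum_{b\le0}\vc{\psi}_b\vc{Z}_{b,0},
\]
which may be infinite. With $\sup\emptyset=0$, define
\begin{equation}\label{def-kappa}
\kappa=\sup\{s>0:\EE[(\vc{v}\vc{e})^s]<\infty\}\in[0,\infty].
\end{equation}
When $\kappa>1$, we define the homogenized drift $\sigma$ and phase
distribution $\vc{\pi}$ by
\[
\vc{\nu}=\EE[\vc{v}],\qquad \sigma=-\frac1{\vc{\nu}\vc{e}},\qquad
\vc{\pi}=\frac{\vc{\nu}}{\vc{\nu}\vc{e}}.
\]

It is convenient to replace $\vc{Z}_{a,b}$ by a scalar that depends on
finitely many levels. Suppose that two environments agree on levels
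$a,\dots,b+n-1$. By Lemma~\ref{lem-local}, the corresponding entries of
$\vc{R}_{t_{i-1},t_i}$ in (\ref{def-RZ}) agree up to a factor
$1+C\theta^{b+n-t_i}$. The $t_i$ are distinct, and so
\begin{equation}\label{eq-distort}
\text{the entries of $\vc{Z}_{a,b}$ and of $\vc{\psi}_a\vc{Z}_{a,b}$
agree up to a factor $1+C\theta^n$.}
\end{equation}
Define
\[
z_{a,b}=M^{-1}\EE\big[\|\vc{Z}_{a,b}\|\,\big|\,\omega_a,\dots,\omega_{b-1}\big],
\qquad V_n=\sum_{b\le n}z_{b,n},\qquad W_b=\sum_{n\ge b}z_{b,n}.
\]
Then $z_{a,a}=1$, and (\ref{eq-distort}) with $n=0$ gives
$z_{a,b}\asymp\|\vc{Z}_{a,b}\|$. In particular $V_0\asymp\vc{v}\vc{e}$, so
$\kappa$ is also the critical moment exponent of $V_0$. Stationarity gives
$\EE W_0=\EE V_0$. Moreover,
\begin{align}
z_{a,c}&\ge C^{-1}z_{a,b}\,z_{b,c}, && a\le b\le c,\label{Z1}\\
z_{a,d}&\le C\sum_{a\le b\le n<c\le d}z_{a,b}K(c-b)z_{c,d}, && a\le n<d.
\label{Z2}
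\end{align}
For (\ref{Z1}), note that $\vc{Z}_{a,c}\ge\vc{Z}_{a,b}\vc{Z}_{b,c}$ and that
the column sums of $\vc{Z}_{a,b}$ are comparable by
Lemma~\ref{lem-local}(i). For (\ref{Z2}), single out the factor in
(\ref{def-RZ}) that crosses $n$, and use $\|\vc{R}_{b,c}\|\le CK(c-b)$.
Induction on (\ref{Z2}) shows that each $z_{0,n}$ is a bounded random
variable.

\subsection{Long-tailed distributions}\label{sec-long}

For a nonnegative random variable $Y$ with unbounded support, let
$Y_1,Y_2,\dots$ be independent copies. We write $Y\in\calS$
(subexponential) if $\PP(Y_1+Y_2>x)\sim2\PP(Y>x)$. For $\mu\ge1$, we write
$Y\in\calL^{\mu}$ if $\PP(Y>x-x^{1-1/\mu})\sim\PP(Y>x)$. The class $\calL^1$
is the long-tailed class, and it contains $\calS$.

In the rest of this subsection, $Y\in\calS$ takes values in $\bbN$ and
$\PP(Y=k)$ is nonincreasing in $k\in\bbN$. Put
\[
w(k)=\PP(Y>k),\qquad q(k)=\frac{\PP(Y=k)}{\PP(Y\ge k)}.
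\]
Since $\prod_k(1-q(k))=0$, we have $\sum_kq(k)=\infty$.

Call a nonnegative sequence $f$ on $\bbZ_+$ {\it $w$-bounded} if
$\sum_{n>k}f(n)\le Cw(k)$ for all $k$. After normalization, such a sequence
is stochastically dominated by a subexponential law with tail
$\min(1,Cw)$. Kesten's bound \citep[Chapter~3]{FKZ13} states that, for a
subexponential law $F$ and any $\eta>0$,
$\ol{F^{*j}}\le C(1+\eta)^j\ol{F}$ for all $j$. Therefore a convolution of
$w$-bounded sequences is $w$-bounded, and so is $\sum_{j\ge0}f^{*j}$ if $f$
is $w$-bounded and $\sum_nf(n)<1$.

Fix $h\in\bbN$, and suppose that $\sum_{n>a}f(n)\le\Lambda w(a)$ for
$0\le a\le k$. Summation by parts gives, as $k\to\infty$,
\begin{equation}\label{eq-middle}
\begin{split}
\sum_{a>h}f(a)\,w(\max(k-a,h))
&\le\Lambda\,\PP(Y_1+Y_2>k,\ Y_1>h,\ Y_2>h)\\
&=\Lambda\,(2w(h)+o(1))\,w(k).
\end{split}
\end{equation}

Finally, we divide the levels into blocks. For $\eps\in(0,1]$, let
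\[
j_n=\min\{k\ge0:w(k)\le\rme^{-\eps n}\},\qquad
I_n=\{j_n+1,\dots,j_{n+1}\},\qquad \ell_n=j_{n+1}-j_n.
\]
Long-tailedness implies $w(j_n)\sim\rme^{-\eps n}$ and $\ell_n\to\infty$.
Statements about blocks always refer to sufficiently large $n$.

\begin{lem}\label{lem-block}
We have $\ell_{n-1}\le C\ell_n$. For $p>1$, the series $\sum_kq(k)^p$ and
$\sum_n\ell_n^{1-p}$ converge or diverge together.
\end{lem}

\begin{proof}
We have $\PP(Y\in I_n)\asymp w(j_n)$ and $\sum_{k\in I_n}q(k)\asymp1$. For
$k\in I_n$, the probability $\PP(Y=k)$ is at most the average of the
probabilities over $I_{n-1}$. Thus $q(k)\le C/\ell_{n-1}$ on $I_n$, which
gives the first claim. Together with H\"older's inequality, it also gives
$C^{-1}\ell_n^{1-p}\le\sum_{k\in I_n}q(k)^p\le C\ell_{n-1}^{1-p}$.
\end{proof}

\begin{rem}\label{rem-equiv}
The convergence of $\sum_kq(k)^p$ is unaffected if $Y$ is replaced by
another such variable with an asymptotically proportional tail. Indeed, each
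late block of one variable for $\eps=1$ contains a block of the other for
$\eps=1/3$.
\end{rem}

\section{Main Result}\label{sec-main}

We start from the level-independent result, specialized to the M/G/1 type.

\begin{prop}[\citealt{Ma13a}, Theorem~3.1]\label{prop-hom}
Let $\vc{A}_l(k)=\vc{A}(k)$ for all $l$. Let $\vc{T}$ and $\sum_k\vc{A}(k)$
be irreducible, and let the level increments have finite means. Let
$\vc{\pi}$ be the stationary vector of $\sum_k\vc{A}(k)$, and assume
$\sigma=\vc{\pi}\sum_kk\vc{A}(k)\vc{e}<0$. Suppose that, for some
$Y\in\calS$, the ratios $\ool{\vc{A}}(k)\vc{e}/\PP(Y>k)$ and
$\ool{\vc{B}}(k)\vc{e}/\PP(Y>k)$ have finite limits $\vc{c}_A$ and
$\vc{c}_B$, not both zero. Then
\[
\lim_{k\to\infty}\frac{\ol{\vc{x}}(k)}{\PP(Y>k)}
=\frac{\vc{x}(0)\vc{c}_B+\ol{\vc{x}}(0)\vc{c}_A}{-\sigma}\,\vc{\pi}.
\]
\end{prop}

We impose the same tail condition on each row of the random environment.

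\begin{assumpt}\label{as-tail}
There is a variable $Y\in\calS$ with values in $\bbN$ and nonincreasing
probabilities $\PP(Y=k)$ such that $\sum_{n>k}K(n)\le C\,\PP(Y>k)$ and the
limits
\[
\vc{c}_l=\lim_{k\to\infty}\frac{\ool{\vc{A}}_l(k)\vc{e}}{\PP(Y>k)},\qquad
\vc{c}_B=\lim_{k\to\infty}\frac{\ool{\vc{B}}(k)\vc{e}}{\PP(Y>k)}
\]
exist a.s. Either $\PP(\vc{c}_1\ne\vc{0})>0$, or $\vc{c}_B\ne\vc{0}$ a.s.
\end{assumpt}

\begin{rem}\label{rem-finite}
The monotonicity of $\PP(Y=k)$ is only a normalization. The double tails are
convex in $k$, and one of them is asymptotically proportional to $\PP(Y>k)$.
If the rows and the boundary take finitely many values and the limits are
finite, a suitable $K$ always exists: add up the finitely many tails in
Assumption~\ref{as-basic}(iii).
\end{rem}

We use the notation of Subsection~\ref{sec-long} for this $Y$, and put
\[
\gamma=\vc{x}(0)\vc{c}_B+\sum_{l=1}^{\infty}\vc{x}(l)\vc{c}_l .
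\]
Then $0<\gamma\le C$ a.s. The counterpart of Proposition~\ref{prop-hom} is
the formula
\begin{equation}\label{formula}
\lim_{k\to\infty}\frac{\ol{\vc{x}}(k)}{\PP(Y>k)}=\frac{\gamma}{-\sigma}\,\vc{\pi}.
\end{equation}

\begin{thm}\label{thm-main}
Let Assumptions~\ref{as-basic} and \ref{as-tail} hold.
\begin{enumerate}
\item[(i)] If $\kappa>1$, then (\ref{formula}) holds in probability. If
$\kappa\le1$, then $\ol{\vc{x}}(k)\vc{e}/\PP(Y>k)\to\infty$ in probability.
\item[(ii)] If $\sum_kq(k)^p<\infty$ for some finite $p\le\kappa$, then
$\kappa>1$ and (\ref{formula}) holds a.s.
\item[(iii)] If $\kappa<\infty$ and $\sum_kq(k)^{\kappa}=\infty$, then
$\limsup_{k\to\infty}\ol{\vc{x}}(k)\vc{e}/\PP(Y>k)=\infty$ a.s.
\end{enumerate}
In particular, for $\kappa<\infty$, formula (\ref{formula}) holds a.s.\ if
and only if $\sum_kq(k)^{\kappa}<\infty$.
\end{thm}

The test has a simple interpretation. A big jump over level $k$ typically
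overshoots it by about $1/q(k)$ levels. The formula is spoiled if a single
unfavorable stretch holds the chain for a time of that order, and such
stretches occur at a rate of order $q(k)^{\kappa}$ per level.

\begin{coro}\label{coro-mu}
Let Assumptions~\ref{as-basic} and \ref{as-tail} hold, with
$1<\kappa<\infty$. If $Y\in\calL^{\mu}$ for some $\mu>\kappa/(\kappa-1)$,
then (\ref{formula}) holds a.s. If $\PP(Y>k)\sim C\exp(-k^{\beta})$ with
$0<\beta<1$, then it holds a.s.\ if and only if $\beta<1-1/\kappa$.
\end{coro}

\begin{proof}
In the first case, the monotonicity of $\PP(Y=k)$ gives
$q(k)=o(k^{1/\mu-1})$. In the second case, Remark~\ref{rem-equiv} allows us
to take $q(k)\sim\beta k^{\beta-1}$.
\end{proof}

The next theorem quantifies the divergence in Theorem~\ref{thm-main}(i).

\begin{thm}\label{thm-index}
Let Assumptions~\ref{as-basic} and \ref{as-tail} hold. If $\PP(Y>k)$ is
regularly varying with index $-\alpha<0$ and $1/(1+\alpha)<\kappa\le1$, then
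\[
\lim_{k\to\infty}\frac{-\log(\ol{\vc{x}}(k)\vc{e})}{\log k}
=\alpha+1-\frac1{\kappa}\qquad\text{a.s.}
\]
\end{thm}

The proofs rely on three lemmas, which are proved in
Appendix~\ref{sec-proofs}. Assumption~\ref{as-basic} is in force in all of
them.

\begin{lem}\label{lem-moment}
Let $s>0$ and $r=\min(s,1)$. Suppose that $\sum_nK(n)^r<\infty$ and
$\EE V_0^s<\infty$.
\begin{enumerate}
\item[(i)] If $K(n)=O(n^{-\chi})$ for some $\chi>0$, then
$\|z_{0,n}\|_s=O(n^{-\chi})$. This always applies with $\chi=1$.
\item[(ii)] If $s\ge1$, then $s<\kappa$. If, in addition,
Assumption~\ref{as-tail} holds, then the sequence $\{\|z_{0,n}\|_s\}$ is
$w$-bounded.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem-trap}
If $1<\kappa<\infty$, then for every $\eta>0$ and all sufficiently large $u$,
\[
\PP(V_0>u)\le Cu^{-\kappa},\qquad
\PP\Big(\max_{0\le n\le u^{\eta}}z_{-n,0}>u\Big)\ge C^{-1}u^{-\kappa}.
\]
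\end{lem}

\begin{rem}\label{rem-array}
The proofs of Lemma~\ref{lem-moment}(i) and Lemma~\ref{lem-trap} apply to
any stationary nonnegative array in which $z_{a,a}=1$, each $z_{a,b}$ is a
function of $\omega_a,\dots,\omega_{b-1}$, and (\ref{Z1}) and (\ref{Z2})
hold with a nonincreasing summable $K$. The symbol $\kappa$ then means the
critical moment exponent of $\sum_{n\ge0}z_{-n,0}$.
\end{rem}

\begin{lem}\label{lem-descent}
Let $1<p<\infty$, $p\le\kappa$ and $\eps>0$. Define
\[
\Xi_k=1+\sup_{c>k}\big(\|\vc{\Theta}_{c,k}-(c-k)\vc{e}\vc{\nu}\|-\eps(c-k)\big)^+ .
\]
Then $\Xi_k$ is independent of $\calF_k$, and $\PP(\Xi_k>u)\le Cu^{1-p}$ for
all $u>0$ and all $k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
{\it Step 1: a lower bound, and the case $\kappa\le1$.}
Almost surely there is a level $a$ with $\vc{x}(a)\vc{c}_a>0$. Fix such a
level, and put $F(b)=\vc{x}(a)\ol{\vc{A}}_a(b-a-1)\vc{e}$ for $b>a$. The
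sequence $F$ is nonincreasing, and
\begin{equation}\label{eq-F}
\sum_{b>k}F(b)\sim\vc{x}(a)\vc{c}_a\,w(k),\qquad F(k+1)=o(w(k)).
\end{equation}
Every entry of $\vc{x}(a)\vc{R}_{a,b}$ is at least $\delta F(b)$. Thus
(\ref{eq-xbar}) yields
\begin{equation}\label{eq-lower}
\ol{\vc{x}}(k)\vc{e}\ge C^{-1}\sum_{b>k}F(b)W_b,\qquad k\ge a.
\end{equation}

Suppose $\kappa\le1$. By Lemma~\ref{lem-moment}(ii), $\EE W_0=\EE
V_0=\infty$. For any $L>0$, the ergodic theorem shows that
$\Xi'_k=\sup_{j\ge0}\sum_{b=k+1}^{k+j}(L-W_b)$ is a.s.\ finite, and its law
does not depend on $k$. Summation by parts gives
\[
\sum_{b>k}F(b)W_b\ge L\sum_{b>k}F(b)-F(k+1)\,\Xi'_k .
\]
Since $L$ is arbitrary, (\ref{eq-F}) and (\ref{eq-lower}) prove the second
assertion of (i). Passing to a subsequence proves (iii) for $\kappa\le1$.

\smallskip
{\it Step 2: proof of (iii) for $1<\kappa<\infty$.}
Take the blocks with $\eps=1$, and let $\Sigma_n$ be the sum of $z_{b,t}$
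over $b\le t$ with $b,t\in I_n$. These variables are independent. We claim
that, for every $L\ge1$ and all large $n$,
\begin{equation}\label{eq-blocktrap}
\PP(\Sigma_n>L\ell_n)\ge C^{-1}L^{-\kappa}\ell_n^{1-\kappa}.
\end{equation}
Put $u=L\ell_n$ and $y_t=\sum_{j_n<b\le t}z_{b,t}$, so that
$\Sigma_n=\sum_{t\in I_n}y_t$. Lemma~\ref{lem-trap} with $\eta=1/2$ gives
$\PP(y_t>2u)\ge C^{-1}u^{-\kappa}$ for $t$ in the upper half of $I_n$. The
function $y\mapsto(y-u)^+$ is superadditive on $[0,\infty)$, so
\begin{equation}\label{eq-stoploss}
\EE(\Sigma_n-u)^+\ge\sum_{t\in I_n}\EE(y_t-u)^+\ge C^{-1}\ell_nu^{1-\kappa}.
\end{equation}
On $\{\Sigma_n>u\}$, let $\tau$ be the first level at which the partial sum
of the $y_t$ exceeds $u$. By (\ref{Z2}), $y_t\le1+C\sum_{j_n<i<t}y_i$. Hence
the partial sum at $\tau$ is at most $Cu$. Another use of (\ref{Z2}) gives
\[
\Sigma_n\le Cu+\sum_{c\in I_n,\,c>\tau}
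\Big(1+C\sum_{j_n<t\le\tau}y_tK(c-t)\Big)W_c .
\]
Given $\calF_{\tau}$, each $W_c$ here has mean $\EE V_0<\infty$, and the
coefficients add up to at most $Cu$. Therefore
$\EE(\Sigma_n-u)^+\le Cu\,\PP(\Sigma_n>u)$. With (\ref{eq-stoploss}), this
proves (\ref{eq-blocktrap}).

Let $\mathcal{N}=\{n:\ell_{n+1}\le2\ell_n\}$. The ratio
$\ell_{n+1}^{1-\kappa}/\ell_n^{1-\kappa}$ is bounded by
Lemma~\ref{lem-block}, and it is at most $2^{1-\kappa}<1$ for
$n\notin\mathcal{N}$. Since $\sum_n\ell_n^{1-\kappa}=\infty$, it follows
that $\sum_{n\in\mathcal{N}}\ell_n^{1-\kappa}=\infty$. By
(\ref{eq-blocktrap}) and the second Borel--Cantelli lemma,
$\Sigma_n/\ell_n$ is a.s.\ unbounded along $\mathcal{N}$.

For $b\in I_n$, the value $F(b)$ is at least the average of $F$ over
$I_{n+1}$. By (\ref{eq-F}) and (\ref{eq-lower}), we thus have
\[
\frac{\ol{\vc{x}}(j_n)\vc{e}}{w(j_n)}\ge C^{-1}\vc{x}(a)\vc{c}_a\,
\frac{\Sigma_n}{\ell_n}
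\]
for all large $n\in\mathcal{N}$. This proves (iii).

\smallskip
{\it Step 3: an error bound.}
From now on $\kappa>1$. Fix a finite $p\in(1,\kappa]$, $\eps\in(0,1]$ and
$h\in\bbN$. Put
\[
m_k=\sum_{a=0}^k\vc{x}(a)\ool{\vc{A}}_a(k-a-1)\vc{e}.
\]
The stationary flow from levels at most $k$ to higher levels equals the
reverse flow $\vc{x}(k+1)\vc{A}_{k+1}(-1)\vc{e}$. Hence (\ref{eq-xbar}) and
the definition of $\Xi_k$ give
\begin{equation}\label{eq-key}
\|\ol{\vc{x}}(k)-m_k\vc{\nu}\|\le\eps m_k+\Xi_k\,\vc{x}(k+1)\vc{e}.
\end{equation}
Iterating (\ref{eq-x}), we obtain
\begin{equation}\label{eq-upper}
\vc{x}(n)\vc{e}\le Cz_n,\qquad\text{where } z_n=\sum_{b=1}^nK(b)z_{b,n},
\quad n\in\bbN.
\end{equation}
Define
\[
\gamma_h=\sum_{a=0}^h\vc{x}(a)\vc{c}_a,\quad
\Delta_k=\sum_{a>h}\vc{x}(a)\vc{e}\;w(\max(k-a,h)),\quad
\zeta_k=\sum_{n=1}^{k+1}2^{n-k}z_n .
\]
In $m_k$, the terms with $a\le h$ add up to $(\gamma_h+o(1))w(k)$ a.s. Those
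with $h<a\le k-h$ add up to at most $C\Delta_k$, and the remaining ones to
at most $C2^h\zeta_k$. Thus (\ref{eq-key}) yields, a.s.\ as $k\to\infty$,
\begin{equation}\label{eq-error}
\Big\|\frac{\ol{\vc{x}}(k)}{w(k)}-\gamma_h\vc{\nu}\Big\|
\le\eps\gamma+C\frac{\Delta_k}{w(k)}+C2^h\frac{\Xi_k\zeta_k}{w(k)}+o(1),
\end{equation}
where $C$ does not depend on $h$ or $\eps$.

We control the last fraction at just one level in each block. Let
$s=\max(1,p-1)<\kappa$. By Lemma~\ref{lem-moment}(ii) and Minkowski's
inequality, the sequences $\{\|z_n\|_s\}$ and $\{\|\zeta_k\|_s\}$ are
$w$-bounded. Hence there are deterministic levels $k_n\in I_n$, independent
of $h$, such that $\|\zeta_{k_n}\|_s\le Cw(k_n)/\ell_n$. The variable
$\zeta_k$ is $\calF_k$-measurable. Thus Lemma~\ref{lem-descent} gives, for
every $\eta>0$,
\begin{equation}\label{eq-BC}
\PP\big(\Xi_{k_n}\zeta_{k_n}>\eta w(k_n)\big)
\le C\,\EE\Big[\Big(\frac{\zeta_{k_n}}{\eta w(k_n)}\Big)^{p-1}\Big]
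\le C(\eta\ell_n)^{1-p}.
\end{equation}
To pass from these levels to all levels, we use the facts that
\begin{equation}\label{eq-interp}
\ol{\vc{x}}(k)\text{ is entrywise nonincreasing},\qquad
\limsup_{n\to\infty}\frac{w(k_n)}{w(k_{n+1})}\le\rme^{2\eps}.
\end{equation}

\smallskip
{\it Step 4: convergence in probability.}
By (\ref{eq-BC}), $\Xi_{k_n}\zeta_{k_n}/w(k_n)\to0$ in probability. By
(\ref{eq-upper}), the sequence $\{\EE[\vc{x}(n)\vc{e}]\}$ is $w$-bounded. So
(\ref{eq-middle}) gives $\limsup_k\EE\Delta_k/w(k)\le Cw(h)$. Letting
$h\to\infty$ in (\ref{eq-error}), we find that
\begin{equation}\label{eq-sub}
\Big(\Big\|\frac{\ol{\vc{x}}(k_n)}{w(k_n)}-\gamma\vc{\nu}\Big\|
-\eps\gamma\Big)^+\longrightarrow0
\end{equation}
in probability. Now use (\ref{eq-interp}) and let $\eps\downarrow0$. Since
$\vc{\nu}=\vc{\pi}/(-\sigma)$, this completes the proof of (i).

\smallskip
{\it Step 5: proof of (ii).}
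The given exponent satisfies $p>1$, because $\sum_kq(k)=\infty$. We use this
exponent in Step~3. Lemma~\ref{lem-block}, (\ref{eq-BC}) and the
Borel--Cantelli lemma show that $\Xi_{k_n}\zeta_{k_n}/w(k_n)\to0$ a.s.

First take $\eps=1$, and put
$\Lambda_n=\max_{0\le a\le k_n}\ol{\vc{x}}(a)\vc{e}/w(a)$. By
(\ref{eq-middle}), $\Delta_{k_n}\le3\Lambda_nw(h)w(k_n)$ for large $n$. It
follows from (\ref{eq-error}) and (\ref{eq-interp}) that, a.s.\ for large
$n$,
\[
\Lambda_{n+1}\le\max\{\Lambda_n,\ C+Cw(h)\Lambda_n\},
\]
with $C$ independent of $h$. Choosing $h$ so that $Cw(h)\le1/2$, we get
$\Lambda:=\sup_n\Lambda_n<\infty$ a.s.

Now (\ref{eq-middle}) gives $\limsup_k\Delta_k/w(k)\le2\Lambda w(h)$ a.s.\
for every $h$. Hence (\ref{eq-sub}) holds a.s.\ for each $\eps\in(0,1]$.
Using (\ref{eq-interp}) and letting $\eps\downarrow0$ along a sequence
proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-index}]
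Fix $\chi\in(1/\kappa,1+\alpha)$. Since $K$ is nonincreasing, we have
$K(n)\le Cw(\lfloor n/2\rfloor)/n=O(n^{-\chi})$. For $s\in(1/\chi,\kappa)$,
Lemma~\ref{lem-moment}(i) gives $\|z_{0,n}\|_s=O(n^{-\chi})$. As $s<1$ and
$\chi s>1$, it follows from (\ref{eq-upper}) that
\[
\EE[(\ol{\vc{x}}(k)\vc{e})^s]\le C\sum_{n>k}\sum_{b=1}^nK(b)^s\,\EE z_{b,n}^s
\le Ck^{1-\chi s}.
\]
Apply Markov's inequality and the Borel--Cantelli lemma along the powers of
two, and use monotonicity. This gives
$\ol{\vc{x}}(k)\vc{e}\le k^{1/s-\chi+o(1)}$ a.s. Letting $s\uparrow\kappa$
and $\chi\uparrow1+\alpha$ yields the required upper bound.

For the lower bound, fix $r\in(1/\chi,\kappa)$. The array $(z_{a,b}^r)$
satisfies (\ref{Z1}) and (\ref{Z2}) with the summable sequence $K^r$. The
sum $\sum_{n\ge0}z_{-n,0}^r$ is at least $V_0^r$. By Minkowski's inequality,
it has a finite moment of order $s/r$ for each $s\in[r,\kappa)$. Its
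critical exponent is therefore $\kappa/r\in(1,\infty)$. By
Remark~\ref{rem-array}, Lemma~\ref{lem-trap} applies to this array and
gives, for every $\eta>0$ and large $u$,
\[
\PP\Big(\max_{0\le n\le u^{\eta}}z_{-n,0}>u\Big)\ge C^{-1}u^{-\kappa}.
\]
Take $u=k^{1/(\kappa+2\eta)}$, and place at least $C^{-1}ku^{-\eta}$
disjoint windows of $\lfloor u^{\eta}\rfloor+1$ levels in $(k,2k]$. By
independence, the probability that no window contains $b\le t$ with
$z_{b,t}>u$ is at most $\exp(-C^{-1}u^{\eta})$. This is summable in $k$. So
(\ref{eq-lower}) gives $\ol{\vc{x}}(k)\vc{e}\ge C^{-1}F(2k)u$ for all large
$k$, a.s. By (\ref{eq-F}) and regular variation,
\[
F(2k)\ge\frac1{2k}\sum_{2k<b\le4k}F(b)=k^{-1-\alpha+o(1)}.
\]
Letting $\eta\downarrow0$ finishes the proof.
\end{proof}

\section{Application to M${}^X$/M/1 Queue}\label{sec-app1}

\subsection{Model description}

Batches arrive according to a Poisson process with rate $\lambda_G$. Their
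sizes are i.i.d.\ copies of an $\bbN$-valued variable $G$ with finite mean.
The service rate is $\mu_l$ when $l$ customers are present. The $\mu_l$,
$l\in\bbZ$, are i.i.d.\ with values in a compact subset of $(0,\infty)$. Put
\[
\lambda=\lambda_G\EE G,\qquad \rho_l=\frac{\lambda}{\mu_l},\qquad
\rho=\EE\rho_0,\qquad \PP(Y=k)=\frac{\PP(G\ge k)}{\EE G},\quad k\in\bbN.
\]
We vary the mean load $\rho$ by varying $\lambda_G$.

Uniformization at a sufficiently large constant rate $\vartheta$ gives a
chain with $M=1$, $A_l(-1)=\mu_l/\vartheta$ and
$A_l(k)=B(k)=\lambda_G\PP(G=k)/\vartheta$ for $k\in\bbN$. Its balance
equations are equivalent to $x(n)=x(0)Z_{0,n}$, where $Z_{a,a}=1$ and
\begin{equation}\label{eq-pin}
Z_{a,b}=\sum_{m\ge1}\ \sum_{a=t_0<\dots<t_m=b}\ \prod_{i=1}^m
\rho_{t_i}\PP(Y=t_i-t_{i-1}).
\end{equation}
Thus the queue is stable if and only if $\sum_nZ_{0,n}<\infty$. The right
side of (\ref{eq-pin}) is the partition function of the disordered pinning
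model.

Suppose that the queue is a.s.\ stable and $Y\in\calS$. Then
Assumptions~\ref{as-basic} and \ref{as-tail} hold with
$c_l=c_B=\lambda/\vartheta$. We have $N_{c,b}=\vartheta/\mu_b$, so
(\ref{eq-pin}) agrees with (\ref{def-RZ}), and
\begin{equation}\label{eq-vq}
\gamma v=\sum_{b\le0}\rho_bZ_{b,0}.
\end{equation}
Since $\EE Z_{0,mn}^s\ge(\EE Z_{0,n}^s)^m$, we also have
\begin{equation}\label{eq-crit}
\EE Z_{0,n}^s>1\text{ for some }n\quad\Longrightarrow\quad\kappa\le s.
\end{equation}

\subsection{Asymptotic formulas for the queue length}

\begin{thm}\label{thm-MX}
In the above model, suppose that $Y\in\calS$ and that $\mu_0$ is not a.s.\
constant.
\begin{enumerate}
\item[(i)] If $\rho<1$, then the queue is a.s.\ stable, $\kappa>1$, and
\begin{equation}\label{eq-MX}
\lim_{k\to\infty}\frac{\ol{x}(k)}{\PP(Y>k)}=\frac{\rho}{1-\rho}
\end{equation}
in probability. Moreover, $\kappa<\infty$ if and only if $\PP(\rho_0>1)>0$.
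In that case, (\ref{eq-MX}) holds a.s.\ if and only if
$\sum_kq(k)^{\kappa}<\infty$.
\item[(ii)] Let $\PP(G\ge k)\sim C\exp(-k^{\beta})$ with $0<\beta<1$. There
is $\rho_*\in(0,1)$ such that (\ref{eq-MX}) holds a.s.\ for $\rho<\rho_*$,
whereas $\limsup_k\ol{x}(k)/\PP(Y>k)=\infty$ a.s.\ for $\rho_*<\rho<1$.
\item[(iii)] Let $\PP(G\ge k)$ be regularly varying with index
$-(1+\alpha)$, where $\alpha>1$. There is $\rho^*>1$ such that, for
$1<\rho\le\rho^*$, the queue is a.s.\ stable and
$-\log\ol{x}(k)/\log k\to\alpha+1-1/\kappa\in(0,\alpha)$ a.s.
\end{enumerate}
\end{thm}

\begin{proof}
For $r>1$, the sequence $u_r(n)=\sum_mr^m\PP(Y_1+\dots+Y_m=n)$ is unbounded,
because its generating function has radius of convergence less than one.

(i) We have $\EE\sum_{n\ge0}Z_{0,n}=1/(1-\rho)$, so the queue is a.s.\
stable. The mean of (\ref{eq-vq}) is $\rho/(1-\rho)$. Thus $\kappa>1$ by
Lemma~\ref{lem-moment}(ii), and Theorem~\ref{thm-main} applies.

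If $\rho_0\le1$ a.s., then $\|\rho_0\|_s<1$ for every finite $s\ge1$.
Minkowski's inequality bounds the $L^s$ norm of (\ref{eq-vq}) by
$\sum_{m\ge1}\|\rho_0\|_s^m$, so $\kappa=\infty$. Otherwise
$\PP(\rho_0>r)>0$ for some $r>1$, and $\PP(Z_{0,n}\ge u_r(n))>0$ for all
$n$. Choose $n$ with $u_r(n)>1$. Then (\ref{eq-crit}) applies for large $s$,
so $\kappa<\infty$.

(ii) Here $q(k)\sim\beta k^{\beta-1}$. The exponent $\kappa$ is
nonincreasing in $\rho$, and it is infinite for small $\rho$ by (i). In view
of Theorem~\ref{thm-main}, it suffices to show that $\kappa\to1$ as
$\rho\uparrow1$. We can then take
$\rho_*=\sup\{\rho<1:\kappa>1/(1-\beta)\}$.

Fix $s>1$ and consider (\ref{eq-pin}) at $\rho=1$. Under a probability
$\mathsf{Q}$, let $\mathcal{R}$ be the set of points of a renewal process
with increments distributed as $Y$. Given $\mathcal{R}$, let the $\rho_l$ be
independent, with the size-biased law for $l\in\mathcal{R}$ and the original
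law otherwise. For every event $\mathcal{A}$ determined by
$\rho_1,\dots,\rho_n$, we have
$\EE[Z_{0,n};\mathcal{A}]=\mathsf{Q}(n\in\mathcal{R},\mathcal{A})$. Take
\[
\mathcal{A}_n=\Big\{\frac1n\sum_{l=1}^n\rho_l>
1+\frac{\mathrm{Var}(\rho_0)}{2\EE Y}\Big\}.
\]
By the law of large numbers, $\PP(\mathcal{A}_n)\to0$ and
$\mathsf{Q}(\mathcal{A}_n)\to1$. The renewal theorem then gives
$\EE[Z_{0,n};\mathcal{A}_n]\to1/\EE Y>0$. By H\"older's inequality,
$\EE Z_{0,n}^s\to\infty$. Fix $n$ with $\EE Z_{0,n}^s>1$. This inequality
persists for $\rho$ slightly less than one, and (\ref{eq-crit}) gives
$\kappa\le s$ there.

(iii) Under the present hypotheses, \citet[Proposition~2.5 and the proof of
Theorem~2.2]{DGLT09} provide $\rho^*>1$ and $s\in(1/(1+\alpha),1)$ such that
$\EE Z_{0,n}^s\le C\,\PP(Y=n)^s$ for all $n\in\bbN$ when $\rho=\rho^*$. By
monotonicity, the same bound holds for $\rho\le\rho^*$. It implies a.s.\
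stability and $\kappa\ge s$. For $\rho>1$, we have $\EE
Z_{0,n}=u_{\rho}(n)>1$ for some $n$. Continuity in the exponent and
(\ref{eq-crit}) give $\kappa<1$. Now apply Theorem~\ref{thm-index}.
\end{proof}

\section{Application to MAP/GI/1 Queue}\label{sec-app2}

\subsection{Model description}

Customers arrive according to a Markovian arrival process
$\{\vc{C},\vc{D}\}$ with irreducible $\vc{C}+\vc{D}$ and rate $\lambda>0$. A
service that starts with $l$ other customers waiting has distribution $H_l$.
The $H_l$, $l\in\bbZ$, are i.i.d.\ draws from a finite family of
distributions on $(0,\infty)$ with finite means.

Let $H$ be a fixed distribution with finite mean. Write $\ol{H}=1-H$, and
let $H_{\rme}$ be its equilibrium distribution, so that $\ol{H}_{\rme}(x)$
is proportional to $\int_x^{\infty}\ol{H}(y)\rmd y$. We assume that
\begin{equation}\label{as-H}
H_{\rme}\in\calL^2\cap\calS,\qquad
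\int_x^{\infty}\ol{H}_l(y)\rmd y\sim d_l\,\ol{H}_{\rme}(x),\qquad
d_l\in(0,\infty).
\end{equation}
Define $\vc{P}_l(k)$ by
$\sum_kz^k\vc{P}_l(k)=\int_0^{\infty}\exp\{(\vc{C}+z\vc{D})x\}\rmd H_l(x)$.
Observe the number waiting and the arrival phase just after each start of
service. They form a chain of the type $\vc{T}$ with
\[
\vc{A}_l(k)=\vc{P}_l(k+1),\quad
\vc{B}(0)=\vc{P}_0(1)+\vc{P}_0(0)(-\vc{C})^{-1}\vc{D},\quad
\vc{B}(k)=\vc{P}_0(k+1)\ \ (k\in\bbN).
\]

\subsection{Asymptotic formulas for the queue length}

\begin{thm}
Suppose that (\ref{as-H}) holds, that this chain is a.s.\ positive
recurrent, and that $\kappa>1$. Then
\[
\lim_{k\to\infty}\frac{\ol{\vc{x}}(k)}{\ol{H}_{\rme}(k/\lambda)}
=\frac{\lambda\sum_{l\ge0}d_l\,\vc{x}(l)\vc{e}}{-\sigma}\,\vc{\pi}
\]
in probability. For finite $\kappa$, the convergence is almost sure if and
only if
\[
\int_0^{\infty}\Big(\frac{\ol{H}(x)}{\ol{H}_{\rme}(x)}\Big)^{\kappa}\rmd x<\infty .
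\]
\end{thm}

\begin{proof}
Any two phases are joined by a path of the arrival process that contains at
least one arrival. Cutting this path into pieces with one arrival each shows
that $\vc{P}_l(1)$ is irreducible. Also $\vc{P}_l(0)\ne\vc{O}$ and
$\vc{P}_l(2)\ne\vc{O}$. Thus $\vc{T}$ is irreducible, and
Assumption~\ref{as-basic}(ii) holds because the family is finite.

The equilibrium distribution of each $H_l$ belongs to $\calL^2\cap\calS$.
Under this condition, \citet[Theorem~4.2]{Ma13a} gives
$\ool{\vc{P}}_l(k)\vc{e}\sim\lambda\int_{k/\lambda}^{\infty}\ol{H}_l(y)\rmd
y\cdot\vc{e}$. By Remark~\ref{rem-finite}, the remaining assumptions hold
with $\PP(Y>k)=\ol{H}_{\rme}(k/\lambda)$, $\vc{c}_l=\lambda d_l\vc{e}$ and
$\vc{c}_B=\lambda d_0\vc{e}$. Finally,
\[
C^{-1}\frac{\ol{H}(k/\lambda)}{\ol{H}_{\rme}(k/\lambda)}\le q(k)\le
C\frac{\ol{H}((k-1)/\lambda)}{\ol{H}_{\rme}((k-1)/\lambda)} .
\]
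Since $\ol{H}$ is monotone and $H_{\rme}$ is long-tailed, the integral
converges together with $\sum_kq(k)^{\kappa}$. Theorem~\ref{thm-main} now
gives the result.
\end{proof}

\appendix
\section{Proofs}\label{sec-proofs}

\subsection{Proof of Lemma~\ref{lem-local}}\label{pf-local}

The free chain reaches level $b$ from any higher level. So
Assumption~\ref{as-basic}(ii) gives the lower bound in (i). From any state
of level $b$, it reaches level $b-1$ within $n_0+1$ steps with probability
at least $\delta^2/M$. This gives the upper bound.

By (i), we may assume $n>n_0+2$. Put $t=b+n-1$. For $b<l\le t$, let
$[\vc{Q}_l]_{i,j}$ be the probability that the chain started at $(l,i)$
first enters level $l-1$ in phase $j$ without having exceeded level $t$.
These matrices depend only on $\omega_{b+1},\dots,\omega_t$. For
$l\le t-n_0$, Assumption~\ref{as-basic}(ii) gives $\vc{Q}_l\ne\vc{O}$ and
\[
[\vc{Q}_l]_{i,j}\ge\delta[\vc{Q}_l]_{i',j},\qquad i,i',j\in\bbM.
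\]
After its zero columns are deleted, $\vc{Q}_l$ is therefore a positive
matrix with projective diameter at most $2\log(1/\delta)$. By Birkhoff's
theorem \citep[Chapter~3]{Se06}, it contracts Hilbert's projective metric by
a factor at most $(1-\delta)/(1+\delta)$. Consequently, all nonzero vectors
$\vc{\eta}\vc{Q}_t\cdots\vc{Q}_{b+1}$ with $\vc{\eta}\ge\vc{0}$, once
normalized to have sum one, lie within $C\theta^n$ of each other.

Let $\vc{G}_{c,b}$ be the stochastic matrix of phases at the first visit to
level $b$ from level $c$. Split the paths according to whether they exceed
$t$, and cut those that do at their last step from level $t+1$ to level $t$.
Each row of $\vc{G}_{c,b}$ then has the form
\[
\vc{\xi}+\vc{\eta}\vc{Q}_t\cdots\vc{Q}_{b+1},\qquad\vc{\xi},\vc{\eta}\ge\vc{0}.
\]
Here $\vc{\xi}$ depends only on $\omega_{b+1},\dots,\omega_t$, and the
second term has mass $1-\vc{\xi}\vc{e}$. This proves (ii) for
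$\vc{G}_{c,b}$. For $c>t$ we have $\vc{\xi}=\vc{0}$, so the rows of all the
matrices $\vc{G}_{c,b}$ with $c\ge b+n$ lie within $C\theta^n$ of each
other. This proves (iii) for $\vc{G}_{c,b}$.

Finally, $\vc{N}_{c,b}=\vc{G}_{c,b}\vc{N}_{b,b}$, where
$\vc{N}_{b,b}=(\vc{I}-\vc{\Phi})^{-1}$ and
$\vc{\Phi}=\sum_{c\ge b}\vc{A}_b(c-b)\vc{G}_{c,b}$. If primes refer to the
second environment, then
$\vc{N}_{b,b}-\vc{N}'_{b,b}=\vc{N}_{b,b}(\vc{\Phi}-\vc{\Phi}')\vc{N}'_{b,b}$.
Together with (i), this transfers (ii) and (iii) to $\vc{N}_{c,b}$.\qed

\subsection{Proof of Lemma~\ref{lem-moment}}

The functional $\|\cdot\|_s^r$ is subadditive, and it is multiplicative on
independent factors. For $n\ge L\ge2$, inequality (\ref{Z2}) gives
\[
z_{-n,0}\le\sum_{m=L}^nz_{-n,-m}X_m,\qquad
X_m=C\sum_{j=0}^{L-1}K(m-j)z_{-j,0},
\]
with $C$ independent of $L$. The two factors in each term are independent.
Put $f(m)=\|X_m\|_s^r$ for $m\ge L$ and $g(n)=\|z_{0,n}\|_s^r$ for
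$0\le n<L$, and set both sequences to zero elsewhere. Iteration gives
\begin{equation}\label{eq-renewal}
\|z_{0,n}\|_s^r\le\Big(g*\sum_{j\ge0}f^{*j}\Big)(n).
\end{equation}
Because $K$ is nonincreasing,
\[
X_m\le CK(m-\lfloor L/2\rfloor)V_0+CK(m-L+1)\sum_{j>L/2}z_{-j,0}.
\]
Hence
\[
\sum_mf(m)\le C\|V_0\|_s^r\sum_{m\ge L/2}K(m)^r
+C\Big\|\sum_{j>L/2}z_{-j,0}\Big\|_s^r\sum_{m\ge1}K(m)^r .
\]
The right side tends to zero as $L\to\infty$, by dominated convergence. Fix
$L$ such that $\sum_mf(m)\le1/2$. For this $L$, we have the deterministic
bound $X_m\le CK(m-L+1)$.

In case (i), $f(m)=O(m^{-\chi r})$. One of $j$ numbers with sum $n$ is at
least $n/j$, so $f^{*j}(n)\le Cj2^{-j}(n/j)^{-\chi r}$. Thus (i) follows
from (\ref{eq-renewal}). A nonincreasing summable sequence is $O(1/n)$, so
$\chi=1$ is always allowed.

In case (ii), $r=1$. By the deterministic bound and dominated convergence,
$\sum_m\|X_m\|_{s'}<1$ for some $s'>s$. Then (\ref{eq-renewal}) with $s'$ in
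place of $s$ gives $\|V_0\|_{s'}\le\sum_n\|z_{0,n}\|_{s'}<\infty$, so
$s<\kappa$. Under Assumption~\ref{as-tail}, $f$ is $w$-bounded, and hence so
is the right side of (\ref{eq-renewal}).\qed

\subsection{Proof of Lemma~\ref{lem-trap}}

Write $V=V_0$, $y_n=z_{-n,0}$, $y^*=\sup_{n\ge0}y_n$ and
$S_n=\sum_{a=0}^ny_a$. Stopping times refer to the filtration
$\mathcal{G}_n=\sigma(\omega_{-n},\dots,\omega_{-1})$.

Let $C_0$ be the constant in (\ref{Z1}), and put $\phi(u)=\PP(y^*>C_0u)$.
Stopping when $y_n$ first exceeds $C_0u$ and applying (\ref{Z1}) gives
$\phi(uu')\ge\phi(u)\phi(u')$. If $\phi(u)>u^{-\kappa}$ for some $u>1$, then
$\phi(u^j)\ge u^{-sj}$ for all $j$ and some $s<\kappa$. This contradicts the
finiteness of the moments of $V\ge y^*$ of orders in $(s,\kappa)$. Therefore
\begin{equation}\label{eq-max}
\PP(y^*>u)\le Cu^{-\kappa},\qquad u>0.
\end{equation}

Next, (\ref{Z2}) gives $y_{n+1}\le CS_n$ and
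\[
V\le S_n+C\sum_{c>n}\Big(\sum_{a=0}^nK(c-a)y_a\Big)V_{-c}.
\]
For $u\ge1$, let $\tau=\min\{n:S_n>u\}$, so that $\{\tau<\infty\}=\{V>u\}$.
There is a constant $C_1\ge2$, independent of $u$, such that on this event
\begin{equation}\label{eq-stop}
V\le S_{\tau}+C_1u\sum_{c>\tau}\varphi_cV_{-c},\qquad
\frac{S_{\tau}}{C_1u}+\sum_{c>\tau}\varphi_c\le1,\qquad
0\le\varphi_c\le\frac{C}{u}\max_{a\le\tau}y_a .
\end{equation}
The weights $\varphi_c$ are $\mathcal{G}_{\tau}$-measurable. Given
$\mathcal{G}_{\tau}$, the sequence $(V_{-\tau-j})_{j\ge1}$ has the law of
$(V_{-j})_{j\ge1}$.

For deterministic nonnegative weights with sum at most one,
$\EE|\sum_c\varphi_c(V_{-c}-\EE V)|$ tends to zero uniformly as
$\max_c\varphi_c\to0$. To see this, approximate $V$ in $L^1$ by a bounded
function of finitely many $\omega_l$. The weighted sum of its shifts has
variance at most $C\max_c\varphi_c$.

Put $C_2=C_1(2+\EE V)$. If $V>C_2u$, then (\ref{eq-stop}) forces
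$\sum_{c>\tau}\varphi_c(V_{-c}-\EE V)>1$. Thus for each $\eps>0$ there is
$\eps'>0$ such that
\begin{equation}\label{eq-good}
\PP(V>C_2u)\le\PP(y^*>\eps'u)+\eps\,\PP(V>u),\qquad u\ge1.
\end{equation}
Take $\eps=C_2^{-\kappa}/2$ and use (\ref{eq-max}). The function
$f(u)=u^{\kappa}\PP(V>u)$ then satisfies $f(C_2u)\le C+f(u)/2$, so it is
bounded. This is the first assertion.

For a matching lower bound, note that $V_{-c}\ge1$. By enlarging
$\varphi_{\tau+1}$ in (\ref{eq-stop}), we obtain
$V\le C_1u\sum_{c>\tau}\varphi_cV_{-c}$ with weights of sum one. Jensen's
inequality gives
\[
\EE(V-C_1ut)^+\le C_1u\,\PP(V>u)\,\EE(V-t)^+,\qquad u,t\ge1.
\]
Suppose that $\PP(V>u)\le(C_1u)^{-s}$ for some $u\ge1$ and some $s>\kappa$.
Iteration gives $\EE(V-(C_1u)^j)^+\le(C_1u)^{j(1-s)}\EE V$. Then $V$ has
finite moments of all orders less than $s$, which is impossible. Hence
$\PP(V>u)\ge(C_1u)^{-\kappa}$ for all $u\ge1$.

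Insert both bounds on the tail of $V$ into (\ref{eq-good}) with a
sufficiently small $\eps$. This gives $\PP(y^*>u)\ge C^{-1}u^{-\kappa}$ for
large $u$. Finally, for $s\in(1,\kappa)$, Lemma~\ref{lem-moment}(i) gives
\[
\sum_{n>u^{\eta}}\PP(y_n>u)\le Cu^{-s}\sum_{n>u^{\eta}}n^{-s}
\le Cu^{-s-\eta(s-1)}.
\]
This is $o(u^{-\kappa})$ when $s$ is close to $\kappa$, which proves the
second assertion.\qed

\subsection{Proof of Lemma~\ref{lem-descent}}

The variable $\Xi_k$ depends only on $(\omega_l)_{l>k}$, and by stationarity
we may take $k=0$. We have
\begin{equation}\label{eq-weak}
\PP(V_0>u)\le Cu^{-p},\qquad u>0,
\end{equation}
by Markov's inequality if $p<\kappa$ and by Lemma~\ref{lem-trap} if
$p=\kappa$. Put $\vc{S}_j=\sum_{b=1}^j\vc{\psi}_b\vc{U}_b$. Stationarity
gives $\EE\vc{S}_j=j\vc{\nu}$. We first show that, for every
$\eta\in(0,1]$,
\begin{equation}\label{eq-LD}
\PP(\|\vc{S}_j-j\vc{\nu}\|>\eta j)\le Cj^{1-p},\qquad j\in\bbN.
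\end{equation}

Fix $j$. For $t\in\bbN$, put
\[
\vc{y}_t=\sum_{b=1}^{\min(j,t)}\vc{\psi}_b\vc{Z}_{b,t},\qquad
y_t=\sum_{b=1}^{\min(j,t)}z_{b,t},\qquad y^*=\sup_ty_t .
\]
Then $y_t\asymp\|\vc{y}_t\|$, $y_t\le V_t$, and $y_t$ is
$\calF_{t-1}$-measurable. Also $\vc{S}_j=\sum_t\vc{y}_t$. For $i\in\bbN$,
classify the terms of (\ref{def-RZ}) by their last point not exceeding $i$.
This gives
\[
\vc{S}_j=\sum_{t=1}^i\vc{y}_t\Big(\vc{I}+\sum_{c>i}\vc{R}_{t,c}\vc{U}_c\Big)
+\sum_{i<b\le j}\vc{\psi}_b\vc{U}_b .
\]

Replace $\omega_i$ by an independent copy. This leaves $\vc{U}_c$ and
$\vc{\psi}_c$ unchanged for $c>i$. It leaves $\vc{R}_{t,c}$, $t\le i<c$,
unchanged unless $t=i$, and in either environment
$\|\vc{R}_{t,c}\|\le CK(c-t)$. By (\ref{eq-distort}), it changes $\vc{y}_t$
by at most $C\theta^{i-t}y_t$. So $\vc{S}_j$ changes by at most
\[
C\sum_{t=1}^i\theta^{i-t}y_t\Big(1+\sum_{c>i}K(c-t)\|\vc{U}_c\|\Big).
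\]
The matrices $\vc{U}_c$, $c>i$, are independent of $\calF_i$ and have a
common finite mean. Hence the martingale
$\vc{X}_i=\EE[\vc{S}_j\mid\calF_i]-j\vc{\nu}$, which starts at
$\vc{X}_0=\vc{0}$, satisfies
\[
\|\vc{X}_i-\vc{X}_{i-1}\|\le D_i:=C\sum_{t=1}^i\theta^{i-t}y_t ,
\]
where $D_i$ is $\calF_{i-1}$-measurable.

Let $\tau=\min\{i:\|\vc{X}_i\|>\eta j\}$. By martingale convergence, the
probability in (\ref{eq-LD}) is at most $\PP(\tau<\infty)$. For finite
$i\le\tau$,
\[
\sum_{t\le i}y_t\le C\,\EE[\vc{S}_j\vc{e}\mid\calF_{i-1}]\le Cj .
\]
Since also $D_i\le Cy^*$, we obtain $\sum_{i\le\tau}D_i^2\le Cjy^*$.

We use the following inequality of \citet[Theorem~21.1]{Bu73}. Let $\Phi$ be
continuous and nondecreasing, with $\Phi(0)=0$ and
$\Phi(2x)\le C_{\Phi}\Phi(x)$. If $(X_i)$ is a real martingale with $X_0=0$
and increments $\xi_i$, then
\[
\EE\Phi\big(\sup_i|X_i|\big)\le
C\,\EE\Phi\Big(\big(\textstyle\sum_i\EE[\xi_i^2\mid\calF_{i-1}]\big)^{1/2}\Big)
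+C\,\EE\Phi\big(\sup_i|\xi_i|\big),
\]
where $C$ depends only on $C_{\Phi}$. Apply this to each component of
$\vc{X}_{\min(i,\tau)}$, with $\Phi(x)=\min(1,x/j)^{2p+2}$. We get
\begin{align*}
\PP(\tau<\infty)&\le C\,\EE\big[\min(1,y^*/j)^{p+1}\big]
\le\frac Cj\sum_{t\ge1}\EE\big[y_t\min(1,V_t/j)^p\big]\\
&=\frac Cj\sum_{b=1}^j\sum_{t\ge b}\EE\big[z_{b-t,0}\min(1,V_0/j)^p\big]
=C\,\EE\big[V_0\min(1,V_0/j)^p\big],
\end{align*}
where the first equality uses stationarity. By (\ref{eq-weak}), the last
expectation is at most $Cj^{1-p}$. This proves (\ref{eq-LD}).

Now let $u\ge1/\eta$, and apply (\ref{eq-LD}) at the points
$j=\lceil u(1+\eta)^m\rceil$, $m\in\bbZ_+$. The entries of $\vc{S}_j$ are
nondecreasing in $j$. Therefore, outside an event of probability at most
$Cu^{1-p}$,
\[
\|\vc{S}_j-j\vc{\nu}\|\le C'(\eta j+u)\qquad\text{for all }j\in\bbZ_+.
\]
Here and below, $C'$ denotes constants independent of $\eta$ and $u$. Taking
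differences, we get $\|\vc{U}_b\|\le\delta^{-1}\|\vc{\psi}_b\vc{U}_b\|\le
C'(\eta b+u)$ for all $b\in\bbN$. Then (\ref{eq-Theta}) and
Lemma~\ref{lem-local}(iii) yield
\[
\|\vc{\Theta}_{c,0}-c\,\vc{e}\vc{\nu}\|
\le M\|\vc{S}_c-c\vc{\nu}\|+C'\sum_{b=1}^c\theta^{c-b}\|\vc{U}_b\|
\le C'(\eta c+u),\qquad c\in\bbN.
\]
Choose $\eta$ so that $C'\eta\le\eps$ in the last bound. Then
$\PP(\Xi_0>1+C'u)\le Cu^{1-p}$ for $u\ge1/\eta$. Enlarging $C$ to cover
small arguments proves the lemma.\qed

\end{document}
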